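# Optimal Regret for Dynamic Pricing under Binary Feedback with High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who prices $T$ products, each described by $d$ features, and observes only whether a sale occurs. For an $s$-sparse valuation model, Javanmard and Nazerzadeh (2019) obtained regret $O(s\log d\,\log T)$. They asked for the tight rate, and for the rate under approximate sparsity. We answer both questions with a polynomial-time algorithm based on a sorted minimax concave penalty (S-MCP-Pricing). It needs neither $s$, nor $T$, nor a minimum signal strength. We bound its regret by an explicit sum over the sorted coefficients, and we show that the same sum is a lower bound for every coefficient profile and every admissible feature distribution. In particular, the minimax regret is $\Theta(s\log d+s\log T)$ when $d$ and $T$ are large relative to $s$. When the scale of the market noise is also unknown, the minimax regret grows by an additive, dimension-free $\Theta(\sqrt T)$. The original bound for this case was $O(s\log d\,\sqrt T)$.

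## 1. Introduction

Online marketplaces record thousands of attributes for each apartment, used car or advertising impression that they sell. Items rarely repeat, so a seller must learn how attributes determine value. This learning takes place while selling: a posted price earns revenue, and it reveals one bit about the buyer's valuation.

Javanmard and Nazerzadeh (2019) formulated the high-dimensional version of this problem. Valuations are linear in $d$ features up to noise, and only $s$ features matter. Their Lasso-based policy has regret $O(s\log d\,\log T)$, while their lower bound is of order $s(\log d+\log T)$ for large $d$ and $T$. Their conclusion poses two problems. The first is to close this gap. The second is to determine the regret when the parameter is only within $\ell_1$-distance $\delta$ of an $s$-sparse vector.

The product of logarithms comes from shrinkage. After $t$ periods, the Lasso biases every relevant coefficient by about $\sqrt{\log d/t}$, even one that was identified long ago. In contextual bandits, Wang, Wei and Yao (2018) proposed to remove a logarithmic factor from the regret by using the minimax concave penalty (MCP), which leaves large coefficients unpenalized. Their analysis relies on support recovery, and hence on a lower bound for the nonzero coefficients.

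The pricing problem has no such lower bound. Without one, no estimator improves on the worst-case squared error $s\log(d/s)/t$ at a given time $t$ (Raskutti et al. 2011), and summing this error returns the product. However, the worst parameter changes with $t$, whereas the seller faces one parameter throughout. A coefficient of size $b$ stays undetected for about $\log d/b^2$ periods and costs $b^2$ in each. Its discovery therefore costs $\log d$, whatever the value of $b$. If the penalty is then switched off, the coefficient costs only $1/t$ per period.

In this paper, we turn this accounting into the S-MCP-Pricing algorithm and prove matching lower bounds. The table shows the consequences when $d\ge s^2$, $T\ge s^3\log(ed)$ and $\delta\sqrt T\le d$. Corollary 1 covers all parameter ranges.

| Setting | Javanmard and Nazerzadeh (2019) | Minimax regret (this paper) |
|---|---|---|
| $s$-sparse | $O(s\log d\,\log T)$ | $\Theta(s\log(dT))$ |
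| Within $\delta$ of $s$-sparse | Open | $\Theta\big(s\log(dT)+\delta\sqrt{T\log(ed/(\delta\sqrt T))}\big)$ |
| $s$-sparse, unknown noise scale | $O(s\log d\,\sqrt T)$ | $\Theta(\sqrt T+s\log(dT))$ |

In the last setting, the seller must experiment with prices. We show that these costly experiments are needed only for the scale, because the $d$ coefficients can be learned from ordinary sales.

## 2. Literature Review

This work belongs to the literature on feature-based pricing. With known noise, Xu and Wang (2021) obtain $O(d\log T)$ regret without eigenvalue assumptions, but do not exploit sparsity. With unknown price sensitivity, Broder and Rusmevichientong (2012) prove an $\Omega(\sqrt T)$ bound by means of an uninformative price, and we reuse their argument. Ban and Keskin (2021) allow sensitivity to depend on the features and obtain $O(s\sqrt T\log(dT))$. For dense models, Javanmard et al. (2020) and Chai et al. (2024) obtain $\sqrt T$ terms with little or no dependence on $d$, together with terms or sample-size requirements polynomial in $d$. Chai et al. (2026) treat the larger class of nonparametric noise, with a bound for sparse utilities that contains $\sqrt{s^3T\log d}$. To our knowledge, none of the three rates in the table was known.

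Our work also draws on high-dimensional statistics. The MCP is due to Zhang (2010), and Bellec (2018) shows that convex penalties are necessarily biased on large signals. Sorted penalties come from Bogdan et al. (2015), and our treatment of sorted noise follows Bellec et al. (2018). The penalty we use was introduced by Feng and Zhang (2019), who show at a fixed sample size that strong coefficients avoid the logarithmic cost. We need a bound that also charges weak coefficients only their squared size and that can be summed over time.

In streaming regression, Steinhardt et al. (2014) give an efficient method with regret $O(s\log d\,\log T)$. Additive logarithms are known for exponential weighting (Gerchinovitz 2013), without a polynomial-time guarantee. Our lower bound uses the connection between cumulative risk and mutual information (Haussler and Opper 1997). Our scale estimator combines an orthogonal score (Chernozhukov et al. 2018) with a bi-level device used by Goldenshluger and Zeevi (2013) and Wang et al. (2018), in which a coarse estimator from random samples restricts a finer one.

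## 3. Model Settings

In period $t$, the seller observes $x_t\in\mathbb R^d$ and posts a price $p_t\in[0,\bar p]$. The buyer's valuation is
$$v_t=(\theta^*\cdot x_t+z_t)/\gamma^*,$$
and the seller observes $y_t=\mathbf 1\{v_t\ge p_t\}$. The $z_t$ are iid, independent of the features, and have a known distribution function $F$. With $\bar F=1-F$, the probability of a sale is $\bar F(\gamma^*p_t-\theta^*\cdot x_t)$.

In the *known-scale* model, $\gamma^*=1$. In the *unknown-scale* model, the seller knows only that $\gamma^*\in\Gamma=[1/\bar\gamma,\bar\gamma]$, where $\bar\gamma>1$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_{p}\,p\bar F(\gamma^*p-\theta^*\cdot x_t)-p_ty_t\Big].$$

We make three assumptions, following Javanmard and Nazerzadeh (2019).

**A.1** (Parameter set) $\theta^*\in\mathcal B=\{\theta:\|\theta\|_1\le W\}$.

This keeps mean valuations bounded. Nonzero coefficients may be arbitrarily small.

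**A.2** (Features) The $x_t$ are iid, $\|x_t\|_\infty\le1$, and the eigenvalues of $\mathbb E[x_tx_t^\top]$ lie in $[C_{\min},C_{\max}]$, with $C_{\min}>0$.

The feature distribution is unknown to the seller. A constant feature is allowed, and it absorbs an intercept or an unknown noise mean.

**A.3** (Noise) $F$ has a positive, continuously differentiable density $f$, and $(\log F)''<0$ and $(\log\bar F)''<0$.

This is the strict form of the usual log-concavity assumption. It holds for Gaussian and logistic noise.

Let $g(u)=\arg\max_{q\ge0}q\bar F(q-u)$. We take $\bar p\ge\bar\gamma g(W)$, so that all optimal prices are feasible. Throughout, $c$ and $C$ denote positive constants that depend only on the known quantities $F,W,C_{\min},C_{\max},\bar\gamma,\bar p$. The symbol $\asymp$ means equality up to such constants, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 1.** *The function $g$ is well defined, and $c\le g'\le1-c$ on $[-W,W]$. The optimal price is $p^*=g(\theta^*\cdot x)/\gamma^*$. The expected revenue lost by posting $p\in[0,\bar p]$ is $\asymp(p-p^*)^2$.*

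At the index $w=\gamma p-\theta\cdot x$, the negative log-likelihood is
$$\ell(w,y)=-y\log\bar F(w)-(1-y)\log F(w).$$
Primes denote derivatives in $w$. All feasible indices satisfy $|w|\le\bar\gamma\bar p+W$. On this interval, A.3 gives constants with $|\ell'|\le G$ and $0<\omega_-\le\ell''\le\omega_+$. We set
$$\eta=\frac1{\omega_+C_{\max}},\qquad \kappa=\frac{\omega_+C_{\max}}{\omega_-C_{\min}},\qquad a=2\kappa,\qquad \sigma=\max\{1,\,2\eta G,\,\eta G\sqrt{C_{\max}}\}.$$

## 4. S-MCP-Pricing Algorithm

### 4.1. Parameter Vector Estimation

Let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(d)}$ be the sorted magnitudes of $\theta$, and put $L_j=\log(ed/j)$. For a batch of size $n$, define
$$\lambda_j=6\sigma\Big(\sqrt{L_j/n}+L_1/n\Big),\qquad P_\lambda(t)=\int_0^{|t|}(\lambda-r/a)_+\,dr.$$
The sorted MCP estimator associated with a vector $z$ is
$$\mathcal M_n(z)=\arg\min_\theta\Big\{\tfrac12\|\theta-z\|^2+\sum_{j=1}^dP_{\lambda_j}(|\theta|_{(j)})\Big\}.\tag{1}$$
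Although the penalty is not convex, we will see that the objective is strongly convex. After sorting $|z|$, problem (1) is an isotonic regression with a separable piecewise-quadratic loss, which can be solved in polynomial time.

Let $\nu(n)$ be the largest $j$ with $|\theta^*|_{(j)}\ge a\lambda_j$, or zero if there is none. Define
$$\mathcal E(n)=\frac{1+\nu(n)}n+\sum_{j>\nu(n)}|\theta^*|_{(j)}^2 .$$

**Proposition 1.** *(a) The map $\mathcal M_n$ is $(1-1/a)^{-1}$-Lipschitz.*

*(b) Let $\xi$ be the average of $n$ iid centered vectors $Z_t$ with $\|Z_t\|_\infty\le\sigma$ and $\mathbb E[Z_tZ_t^\top]\preceq\sigma^2I$. Then $\mathbb E\|\mathcal M_n(\theta^*+\xi)-\theta^*\|^2\le C\,\mathcal E(n)$.*

Part (b) replaces support recovery. A detected coefficient costs $1/n$, as it would if its location were known. An undetected coefficient costs its squared size.

### 4.2. Random Sampling for an Unknown Scale

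In a *random round*, the seller draws an independent uniform sign $\varepsilon_t$ and posts $p_t=\bar p(3+\varepsilon_t)/4$. Let $(\theta^{R},\gamma^{R})$ minimize $\sum_t\ell(\gamma p_t-\theta\cdot x_t,y_t)$ over $\mathcal B\times\Gamma$, where the sum runs over the random rounds so far. This is a convex program.

**Proposition 2.** *There is a constant $C_0$ such that, for $h\in(0,1]$ and $m\ge C_0h^{-4}L_1$ random rounds,*
$$\mathbb P(|\gamma^R-\gamma^*|>h)\le C_0/(mh^4).$$

We use this estimator only to locate $\gamma^*$ within a window of constant width. The constant $h$ is fixed in §5.2.

### 4.3. S-MCP-Pricing Algorithm

Put $\rho=1+1/(8\kappa)$, $n_k=\lceil\rho^k\rceil$ and $m_k=\lceil\sqrt{n_k}\rceil$. Let $\Pi$ denote Euclidean projection. Within epoch $k$, write $w_t=\gamma_kp_t-\theta_k\cdot x_t$.

> **S-MCP-Pricing Algorithm**
>
> Set $\theta_0=0$ and $\gamma_0=1$. If the scale is unknown, first play $\lceil C_0h^{-4}L_1\rceil$ random rounds.
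>
> **For** $k=0,1,2,\dots$:
>
> 1. Play $n_k$ greedy rounds with $p_t=g(\theta_k\cdot x_t)/\gamma_k$. From these rounds, compute
> $$\theta_{k+1}=\Pi_{\mathcal B}\,\mathcal M_{n_k}\Big(\theta_k+\frac\eta{n_k}\sum_t\ell'(w_t,y_t)x_t\Big).$$
> 2. If the scale is known, set $\gamma_{k+1}=1$. Otherwise, play $m_k$ random rounds and update $\gamma^R$. From these $m_k$ rounds, compute
> $$\tilde\gamma=\gamma_k-\frac4{\bar p\,m_k}\sum_t\varepsilon_t\frac{y_t-\bar F(w_t)}{f(w_t)},\qquad \gamma_{k+1}=\Pi_{\Gamma\cap[\gamma^R-h,\gamma^R+h]}(\tilde\gamma).$$

Each period takes $O(d)$ operations, apart from evaluating $g$, $F$ and $f$. There are $O(\log T)$ parameter updates.

To state the regret bound, define for $u\ge0$ and $L\ge1$
$$\phi(u,L)=\min\{u,L\}+\log_+(u/L),\qquad \mathcal K_T(\theta)=\sum_{j=1}^d\phi\big(T|\theta|_{(j)}^2,L_j\big),$$
where $\log_+=\max\{\log,0\}$. The first term of $\phi$ is the cost of finding a coefficient. The second is the cost of refining it.

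**Theorem 1.** *Under A.1–A.3, for every $\theta^*$ and $T$, the S-MCP-Pricing algorithm satisfies*
$$R(T)\le C\big[\mathcal K_T(\theta^*)+\log(edT)\big]$$
*in the known-scale model, and*
$$R(T)\le C\big[\sqrt T+\mathcal K_T(\theta^*)+\log(edT)\big]$$
*in the unknown-scale model.*

Say that $\theta$ is *dominated* by $\theta^\circ$ if $|\theta|_{(j)}\le|\theta^\circ|_{(j)}$ for every $j$.

**Theorem 2.** *Fix $T$ and any distributions satisfying A.2–A.3. The following statements hold for all policies, with no computational restriction.*

*(a) In the known-scale model, for every $\theta^\circ\in\mathcal B$ there is a $\theta^*$ dominated by $\theta^\circ$ for which $R(T)\ge c\,\mathcal K_T(\theta^\circ)$.*

*(b) In the unknown-scale model with an intercept ($x_{t,1}\equiv1$), there are $\gamma^*\in\Gamma$ and a $\theta^*$ dominated by $We_1$ for which $R(T)\ge c\sqrt T$.*

Together, the theorems determine the minimax regret over sparse and approximately sparse classes.

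**Corollary 1.** *Let $\Theta\subseteq\mathcal B$ contain $We_1$ and every vector dominated by one of its members. The minimax regret over $\Theta$ is $\asymp\sup_\Theta\mathcal K_T$ with known scale. It is $\asymp\sqrt T+\sup_\Theta\mathcal K_T$ with unknown scale and an intercept. The S-MCP-Pricing algorithm attains these rates without knowing $\Theta$ or $T$.*

**Corollary 2.** *Let $\Theta=\{\theta\in\mathcal B:\sum_{j>s}|\theta|_{(j)}\le\delta\}$, where $1\le s\le d$ and $0\le\delta\le W$. If $T\ge s^2\log(ed/s)$ and $\delta\sqrt T\le d$, then*
$$\sup_\Theta\mathcal K_T\asymp s\log\frac{ed}s+s\log\frac T{s^2}+\delta\sqrt{T\log\frac{ed}{\delta\sqrt T}},$$
*where the last term is zero when $\delta=0$.*

The case $\delta=0$ answers the first question of Javanmard and Nazerzadeh (2019), and the case $\delta>0$ answers the second.

## 5. Key Steps of Regret Analysis for the S-MCP-Pricing Algorithm

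The upper bound has three steps: a recursion for the coefficient error, a recursion for the scale error, and a summation over time. A fourth step gives the lower bound. All proofs are in the Electronic Companion. Write
$$A_k=\mathbb E\|\theta_k-\theta^*\|^2,\qquad B_k=\mathbb E(\gamma_k-\gamma^*)^2 .$$

### 5.1. Estimator from Greedy Rounds

The gradient step contracts by more than $\mathcal M_n$ can expand. This reduces an epoch to the denoising problem of Proposition 1.

**Proposition 3.** *There is a constant $C_1\ge1$, independent of $h$, such that*
$$A_{k+1}\le\Big(1-\frac1{2\kappa}\Big)A_k+C_1B_k+C\,\mathcal E(n_k).$$

### 5.2. Estimator from Random Rounds

Errors in $\theta_k$ and $\gamma_k$ could reinforce each other. The random sign cancels the first-order effect of $\theta_k$ on $\tilde\gamma$, and the window makes the remaining effect small.

**Proposition 4.** *In the unknown-scale model, there is a constant $C_2\ge1$, independent of $h$, such that*
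$$B_{k+1}\le C_2h(A_k+B_k)+C_2/(m_kh^4).$$

We fix $h=1/(16\kappa C_1C_2)$.

### 5.3. Cumulative Error up to Time $T$

The two recursions bound the regret by the sum of $n_k\mathcal E(n_k)$, plus $\sqrt T$ if the scale is unknown. We sum over epochs separately for each coefficient.

**Proposition 5.** $\displaystyle\sum_{k:\,n_k\le T}n_k\,\mathcal E(n_k)\le C\big[\mathcal K_T(\theta^*)+\log(edT)\big].$

### 5.4. Lower Bound

With known scale, a sale is informative only to the extent that the seller has mispriced. Regret therefore pays both for the information acquired and for the error that remains.

**Proposition 6.** *In the known-scale model, for every prior $\pi$ on $\mathcal B$ and every policy,*
$$\mathbb E_{\theta^*\sim\pi}R(T)\ge-c\log\sup_{b\in\mathbb R^d}\mathbb E_{\theta\sim\pi}\,e^{-T\|\theta-b\|^2}.$$

Theorem 2(a) follows by hiding each coefficient in its own block of coordinates.

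## 6. Conclusion

We determined the minimax regret of high-dimensional pricing up to constants, for exact and approximate sparsity and for known and unknown noise scale. The costs of selecting features, estimating their coefficients and learning the scale add rather than multiply.

Our constants depend on $F$, $W$ and the conditioning of the features, and we have not optimized that dependence. The analysis also uses iid features and a known noise shape. It remains open whether the dimension enters only additively when the noise distribution is nonparametric.

---

# Electronic Companion

Write $w^*=\gamma^*p-\theta^*\cdot x$ for the true index. We use two facts repeatedly. First,
$$\mathbb E[\ell'(w^*,y)\mid x,p]=f(w^*)-f(w^*)=0.\tag{EC.1}$$
Second, for feasible indices $w$ and $w'$,
$$\mathrm{KL}\big(\mathrm{Ber}(\bar F(w))\,\|\,\mathrm{Ber}(\bar F(w'))\big)\le\frac{(F(w)-F(w'))^2}{F(w')\bar F(w')}\le C(w-w')^2.\tag{EC.2}$$

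**Proof of Lemma 1.** By A.3, the hazard rate $\psi=f/\bar F$ satisfies $\psi>0$ and $\psi'>0$. For $r(q)=q\bar F(q-u)$,
$$r'(q)=\bar F(q-u)\,[1-q\psi(q-u)].$$
On $[0,\infty)$, the function $q\psi(q-u)$ increases from $0$ to $\infty$, with derivative $\psi+q\psi'>0$. Hence $r$ has a unique maximizer $g(u)>0$. The implicit function theorem gives $g'=q\psi'/(\psi+q\psi')\in(0,1)$, evaluated at $q=g(u)$. Continuity gives the bounds on $g'$.

For $q\in[0,\bar\gamma\bar p]$ and $|u|\le W$, both $\bar F(q-u)$ and $\psi+q\psi'$ lie between positive constants. Thus $-r'(q)/(q-g(u))\asymp1$, and integration gives $r(g(u))-r(q)\asymp(q-g(u))^2$. The revenue at price $p$ is $r(\gamma^*p)/\gamma^*$, which proves the claim. ∎

**Proof of Proposition 1.** *(a)* Define the convex function
$$H_\lambda(t)=P_\lambda(t)+\frac{t^2}{2a}=\int_0^{|t|}\max\{\lambda,r/a\}\,dr.$$
If $\lambda\ge\lambda'$, then $H_\lambda-H_{\lambda'}$ is nondecreasing in $|t|$. Exchanging pairs of coordinates therefore shows that
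$$J(\theta):=\sum_jH_{\lambda_j}(|\theta|_{(j)})=\max_\tau\sum_jH_{\lambda_j}(\theta_{\tau(j)}),\tag{EC.3}$$
where $\tau$ ranges over permutations. So $J$ is convex.

Up to a constant, the objective in (1) equals $\frac12(1-1/a)\|\theta\|^2-z\cdot\theta+J(\theta)$. It is strongly convex, and
$$\theta=\mathcal M_n(z)\iff z-(1-1/a)\theta\in\partial J(\theta).\tag{EC.4}$$
For two such pairs, monotonicity of $\partial J$ gives $(z-z')\cdot(\theta-\theta')\ge(1-1/a)\|\theta-\theta'\|^2$. This proves (a).

*(b)* Relabel the coordinates so that $|\theta_1^*|\ge\dots\ge|\theta_d^*|$, and write $\nu=\nu(n)$. Let $\bar\theta$ agree with $\theta^*$ on the first $\nu$ coordinates and vanish elsewhere. Define a vector $v$ as follows:

- For $j\le\nu$, set $v_j=\operatorname{sign}(\theta_j^*)(\lambda_j-|\theta_j^*|/a)_+$.
- If $|\xi_j|$ is the $i$-th largest among the remaining coordinates, let $v_j$ be $\xi_j$ clipped to $[-\lambda_{\nu+i},\lambda_{\nu+i}]$.

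Take the permutation that fixes the first $\nu$ coordinates and orders the others by $|\xi_j|$. It attains the maximum in (EC.3) at $\bar\theta$. The vector $v+\bar\theta/a$ is a subgradient at $\bar\theta$ of the corresponding separable function, and hence of $J$. By (EC.4), $\mathcal M_n(\bar\theta+v)=\bar\theta$. Since $a\ge2$, part (a) gives
$$\|\mathcal M_n(\theta^*+\xi)-\theta^*\|\le3\|\theta^*-\bar\theta\|+2\|\xi-v\|.\tag{EC.5}$$

The sorted magnitudes of a subvector of $\xi$ are at most those of $\xi$. Therefore
$$\tfrac12\|\xi-v\|^2\le\sum_{j\le\nu}\xi_j^2+\sum_{j\le\nu}v_j^2+\sum_{i\le d}(|\xi|_{(i)}-\lambda_i)_+^2+\sum_{i\le d-\nu}(\lambda_i-\lambda_{\nu+i})^2 .$$

The first sum has expectation at most $\sigma^2\nu/n$. For $j\le\nu$ we have $|\theta_j^*|\ge a\lambda_\nu$, so
$$v_j^2\le(\lambda_j-\lambda_\nu)^2\le36\sigma^2\log(\nu/j)/n.$$
Thus the second sum is at most $36\sigma^2\nu/n$. The third has expectation at most $C/n$, by Lemma EC.2. For the fourth, $L_{\nu+i}\ge1$ implies $\sqrt{L_i}-\sqrt{L_{\nu+i}}\le\frac12\log(1+\nu/i)$. That sum is therefore at most
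$$\frac{9\sigma^2\nu}n\int_0^\infty\log^2(1+1/t)\,dt\le\frac{C\nu}n .$$
Squaring (EC.5) and taking expectations proves (b). ∎

**Proof of Proposition 2.** Let $\hat{\mathcal L}(\theta,\gamma)$ be the average of $\ell(w,y)-\ell(w^*,y)$ over the $m$ random rounds, and let $\mathcal L$ be its expectation. In these rounds, $p$ is independent of $x$ and has variance $\bar p^2/16$. By (EC.1) and $\ell''\ge\omega_-$,
$$\mathcal L(\theta,\gamma)\ge\tfrac12\omega_-\mathbb E(w-w^*)^2\ge c(\gamma-\gamma^*)^2 .$$
Since $\hat{\mathcal L}(\theta^R,\gamma^R)\le0$, we have $(\gamma^R-\gamma^*)^2\le CS$, where $S=\sup_{\mathcal B\times\Gamma}(\mathcal L-\hat{\mathcal L})$.

The loss is $G$-Lipschitz in $w$. Symmetrization, the contraction inequality and $\ell_1$–$\ell_\infty$ duality (Boucheron et al. 2013, Chapter 11) give
$$\mathbb ES\le2G\big(\bar\gamma\bar p+2W\sqrt{2\log(2d)}\big)/\sqrt m .$$
The summands are bounded, so the bounded-differences inequality gives $\mathbb P(S>\mathbb ES+t)\le e^{-cmt^2}$. If $C_0$ is large enough and $m\ge C_0h^{-4}L_1$, it follows that
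$$\mathbb P(|\gamma^R-\gamma^*|>h)\le e^{-cmh^4}\le C_0/(mh^4).\qquad∎$$

**Proof of Proposition 3.** Condition on the history before epoch $k$. The greedy rounds of that epoch are then iid. By (EC.1) and the mean value theorem,
$$\mathbb E[\ell'(w,y)\mid x]=\omega(x)(w-w^*)\qquad\text{with }\omega(x)\in[\omega_-,\omega_+].$$
Here $w-w^*=(\gamma_k-\gamma^*)p-(\theta_k-\theta^*)\cdot x$. The argument of $\mathcal M_{n_k}$ is therefore $\theta^*+\xi+b$, where $\xi$ satisfies the hypotheses of Proposition 1(b) and
$$b=\big(I-\eta\,\mathbb E[\omega xx^\top]\big)(\theta_k-\theta^*)+\eta(\gamma_k-\gamma^*)\,\mathbb E[\omega px].$$

The eigenvalues of $\eta\,\mathbb E[\omega xx^\top]$ lie in $[1/\kappa,1]$. Also, $\|\mathbb E[\omega px]\|\le\omega_+\bar p\sqrt{C_{\max}}$. Hence
$$\|b\|\le(1-1/\kappa)\|\theta_k-\theta^*\|+C|\gamma_k-\gamma^*|.$$
Put $\alpha=1-1/(2\kappa)$, so that $(1-1/\kappa)/(1-1/a)\le\alpha$. Projection onto $\mathcal B$ does not increase the distance to $\theta^*$. By Proposition 1(a),
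$$\|\theta_{k+1}-\theta^*\|\le\alpha\|\theta_k-\theta^*\|+C|\gamma_k-\gamma^*|+\|\mathcal M_{n_k}(\theta^*+\xi)-\theta^*\|.$$
Now apply $(\alpha X+Y)^2\le\alpha X^2+Y^2/(1-\alpha)$, take expectations and use Proposition 1(b). ∎

**Proof of Proposition 4.** Condition again on the history before epoch $k$. Uniformly over feasible indices, Taylor's theorem gives
$$\mathbb E\Big[\frac{y-\bar F(w)}{f(w)}\,\Big|\,x,p\Big]=(w-w^*)+O\big((w-w^*)^2\big).$$
The sign $\varepsilon$ is independent of $x$, so $\mathbb E[\varepsilon(w-w^*)]=(\gamma_k-\gamma^*)\bar p/4$. Thus $\tilde\gamma-\gamma^*=\beta+\zeta$, where the conditional bias $\beta$ and the centered error $\zeta$ satisfy
$$|\beta|\le C\big(\|\theta_k-\theta^*\|^2+(\gamma_k-\gamma^*)^2\big),\qquad\mathbb E\zeta^2\le C/m_k .$$

Suppose that $|\gamma^R-\gamma^*|\le h$. Then the projection interval contains $\gamma^*$ and has length at most $2h$. Hence
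$$(\gamma_{k+1}-\gamma^*)^2\le\min\{2h,|\beta|+|\zeta|\}^2\le4h|\beta|+2\zeta^2 .$$
Otherwise, the squared error is at most $\bar\gamma^2$. The number of random rounds played so far is deterministic and at least $\max\{m_k,C_0h^{-4}L_1\}$. By Proposition 2, this second case has unconditional probability at most $C_0/(m_kh^4)$. Taking expectations proves the claim. ∎

**Proof of Proposition 5.** Write $b_j=|\theta^*|_{(j)}$. Since $\rho^k\le n_k\le2\rho^k$, we have, for $0<N'\le N$,
$$\sum_{k:\,n_k\le N}n_k\le CN,\qquad\#\{k:N'\le n_k\le N\}\le C\big(1+\log(N/N')\big).\tag{EC.6}$$
We sum the three terms of $n\mathcal E(n)=1+\nu(n)+n\sum_{j>\nu(n)}b_j^2$ separately. The first contributes at most $C\log(eT)$.

*Detected coefficients.* If $\nu/2<j\le\nu=\nu(n)$, then $nb_j^2\ge na^2\lambda_\nu^2\ge2L_\nu\ge L_j$. Hence
$$\nu(n)\le2\,\#\{j:nb_j^2\ge L_j\}.$$
An index with $Tb_j^2<L_j$ is never counted. By (EC.6), any other index is counted in at most
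$$C\big(1+\log(Tb_j^2/L_j)\big)\le C\phi(Tb_j^2,L_j)$$
epochs. Thus $\sum_k\nu(n_k)\le C\mathcal K_T(\theta^*)$.

*Undetected coefficients.* Suppose that $j>\nu(n)$ and $b_j>0$. Then $b_j<a\lambda_j$, so either $n\le CL_j/b_j^2$ or $n\le CL_1/b_j$. By (EC.6),
$$\sum_{k:\,n_k\le T,\ \nu(n_k)<j}n_kb_j^2\le C\min\{Tb_j^2,L_j\}+CL_1b_j .$$
The sum of these bounds over $j$ is at most $C\mathcal K_T(\theta^*)+CWL_1$. ∎

**Proof of Theorem 1.** Let $\iota=1$ if the scale is unknown. Otherwise, let $\iota=0$ and note that $B_k=0$. Put $V_k=A_k+4C_1B_k$. Propositions 3 and 4 and the choice of $h$ give
$$V_{k+1}\le\Big(1-\frac1{4\kappa}\Big)V_k+C\,\mathcal E(n_k)+\frac{C\iota}{m_k}.$$
Multiplying by $\rho^{k+1}$, we obtain
$$\rho^{k+1}V_{k+1}\le\Big(1-\frac1{8\kappa}\Big)\rho^kV_k+Cn_k\mathcal E(n_k)+C\iota\sqrt{n_k}.$$

If no epoch starts by time $T$, the regret is at most $CL_1$. Otherwise, let $K$ be the last epoch to start. Then $n_k\le T$ for $k<K$, and $n_K\le CT$. Sum the last display over $k<K$, and use $V_0\le C$ and Proposition 5:
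$$\sum_{k\le K}n_kV_k\le C\big[\mathcal K_T(\theta^*)+\log(edT)+\iota\sqrt T\big].$$

In a greedy round of epoch $k$,
$$|p_t-p_t^*|\le C\big(|(\theta_k-\theta^*)\cdot x_t|+|\gamma_k-\gamma^*|\big).$$
By Lemma 1 and A.2, its expected regret is at most $CV_k$. There are at most $C\iota(L_1+\sqrt T)$ random rounds, and each costs at most $\bar p$. Adding the two contributions proves the theorem. ∎

**Proof of Proposition 6.** By conditioning on its random seed, we may assume that the policy is deterministic. Draw $\theta\sim\pi$, let $\mathcal H_t$ be the history through period $t$, and let $\bar R$ be the Bayes regret.

Clip $p_t$ to $[g(-W),g(W)]$, and let $\hat u_t$ be the preimage of the result under $g$. This is a function of $(\mathcal H_{t-1},x_t)$. By Lemma 1,
$$\bar R\ge c\sum_t\mathbb E(\hat u_t-\theta\cdot x_t)^2.\tag{EC.7}$$

The vector $x_t$ is independent of $(\theta,\mathcal H_{t-1})$. Each summand is therefore at least $C_{\min}\mathbb E\|\theta-\mathbb E[\theta\mid\mathcal H_{t-1}]\|^2$. More data cannot increase this error. With $\hat\theta=\mathbb E[\theta\mid\mathcal H_T]$, we obtain
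$$\bar R\ge cT\,\mathbb E\|\theta-\hat\theta\|^2 .$$

Next, the chain rule gives $I(\theta;\mathcal H_T)=\sum_tI(\theta;y_t\mid\mathcal H_{t-1},x_t)$. Each term is at most the expected divergence from the true law of $y_t$ to any law determined by $(\mathcal H_{t-1},x_t)$. Choose $\mathrm{Ber}(\bar F(p_t-\hat u_t))$. Then (EC.2) and (EC.7) give $I(\theta;\mathcal H_T)\le C\bar R$.

Finally, apply the variational inequality
$$\mathrm{KL}(Q\|\pi)+\mathbb E_Q\Phi\ge-\log\mathbb E_\pi e^{-\Phi}$$
to the posterior $Q$ and the function $\Phi(\theta)=T\|\theta-\hat\theta\|^2$. The expectation of the left side is $I(\theta;\mathcal H_T)+T\,\mathbb E\|\theta-\hat\theta\|^2\le C\bar R$. The right side is at least $-\log\sup_b\mathbb E_\pi e^{-T\|\theta-b\|^2}$. ∎

**Proof of Theorem 2.** *(a)* Let $N=\max\{1,\lfloor d/4\rfloor\}$. Choose disjoint blocks of coordinates of sizes $D_j=\lfloor\sqrt{d/j}\rfloor$ for $j\le N$. They fit because $\sum_jD_j\le2\sqrt{dN}\le d$ when $d\ge4$, and $D_1=1$ otherwise.

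Independently in each block $j$, choose a coordinate uniformly and give it the value $|\theta^\circ|_{(j)}U_j$, where $U_j$ is uniform on $[1/2,1]$. Set all other coordinates to zero. Every vector drawn in this way is dominated by $\theta^\circ$. The supremum in Proposition 6 equals $\prod_jQ_j$, where $Q_j$ is the same supremum for block $j$.

Write $u=T|\theta^\circ|_{(j)}^2$. We bound $Q_j$ in two ways. First, keep only the chosen coordinate in $\|\theta-b\|^2$. A Gaussian function has the largest integral over an interval when it is centered there. Using also $e^{-x}\le(1+2x/3)^{-3/2}$, we get
$$Q_j\le\int_0^1e^{-ut^2/16}dt\le\int_0^1(1+ut^2/24)^{-3/2}dt=(1+u/24)^{-1/2}.\tag{EC.8}$$

Second, let $i^*$ maximize $|b_i|$ within the block. If the chosen coordinate is $i\ne i^*$, then the squared distance is at least $(\theta_i-b_i)^2+b_i^2\ge\theta_i^2/2$. Hence $Q_j\le1/D_j+e^{-u/8}$. Since $1/D_j\le2e^{(1-L_j)/2}$,
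$$-\log Q_j\ge\tfrac18\min\{u,L_j\}-2.\tag{EC.9}$$

Use (EC.9) if $\min\{u,L_j\}\ge32$, and (EC.8) otherwise. In both cases, $-\log Q_j\ge c\min\{u,L_j\}$. Inequality (EC.8) also gives $-\log Q_j\ge c\log_+(u/L_j)$. Thus $-\log Q_j\ge c\,\phi(u,L_j)$.

The summands of $\mathcal K_T$ are nonincreasing in $j$ by Lemma EC.1, and $N\ge d/7$. So the first $N$ summands total at least $\mathcal K_T(\theta^\circ)/7$. Proposition 6 now proves (a).

*(b)* Let $q_0=g(0)$ and $\epsilon=\epsilon_0T^{-1/4}$, where $\epsilon_0=\min\{1,\bar\gamma-1,W/q_0\}$. Compare the instances
$$(\theta^*,\gamma^*)=(0,1)\qquad\text{and}\qquad(\theta^*,\gamma^*)=(\epsilon q_0e_1,\,1+\epsilon).$$
Denote their laws by $\mathbb P_0,\mathbb P_1$ and their regrets by $R_0,R_1$. Their optimal prices are $q_0$ and $q_1=g(\epsilon q_0)/(1+\epsilon)$. Since $g'\le1-c$, we have $q_0-q_1\ge c\epsilon$.

At price $p$, the two indices differ by $\epsilon(p-q_0)$. By (EC.2) and Lemma 1, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\epsilon^2R_0$.

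Let $E$ be the event that at least half of the prices are below $(q_0+q_1)/2$. The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$. Together with Lemma 1, it gives
$$R_0+R_1\ge cT\epsilon^2e^{-C\epsilon^2R_0}.$$
Either $R_0\ge\sqrt T$, or the right side is at least $c\sqrt T$. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 2, because $\gamma^*=1$ is allowed in both models. For the upper bounds, note that $R(T)\le\bar pT$. The term $\log(edT)$ in Theorem 1 can therefore be replaced by $\min\{T,\log(edT)\}$. By Lemma EC.1, this is at most $2\phi(T,L_1)\le C\mathcal K_T(We_1)$. ∎

**Proof of Corollary 2.** Put $X=\delta\sqrt T$. If $\delta>0$, also put $\Lambda=\log(ed/X)\ge1$.

*Upper bound.* For $j\le s$, the inequality $|\theta|_{(j)}\le W/j$ bounds the $j$-th summand by
$$L_s+\log(T/s^2)+3\log(s/j)+C.$$
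These terms total at most $Cs[L_s+\log(T/s^2)]$. The remaining summands vanish if $\delta=0$. Otherwise, Lemma EC.1 bounds their sum by
$$\sum_{j>s}\Big[2\sqrt{T\Lambda}\,|\theta|_{(j)}+\log_+(X/j)\Big]\le2X\sqrt\Lambda+X\le3X\sqrt\Lambda .$$

*Lower bound.* By Lemma EC.1, the vector with $s$ entries equal to $W/s$ has
$$\mathcal K_T\ge cs\,\phi(T/s^2,L_s)\ge cs\,[L_s+\log(T/s^2)].$$
For $\delta>0$, let $k=\lfloor X/\sqrt\Lambda\rfloor$. If $k\ge1$, the vector with $k$ entries equal to $\delta/k$ lies in $\Theta$ and has $\mathcal K_T\ge k\Lambda\ge X\sqrt\Lambda/2$.

If $k=0$, the first vector already suffices, because $X\sqrt\Lambda\le L_1\le sL_s$. Indeed, for $X\ge1$ we have $X\sqrt\Lambda<\Lambda\le L_1$. For $X<1$ we have $X^2\Lambda\le X^2L_1+(1-X^2)/2\le L_1$. ∎

## Appendix: Supplemental Lemmas and Proofs

**Lemma EC.1.** *For $u\ge0$ and $L,\Lambda\ge1$:*

1. *$\phi$ is nondecreasing in both arguments, and $\phi(tu,L)\ge\min\{t,1\}\phi(u,L)$ for $t\ge0$.*
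2. *If $u\ge L$, then $\phi(u,L)\ge L/2+\log u$.*
3. *$\phi(u,L)\le2\sqrt{u\Lambda}+(L-\Lambda)_+$.*

**Proof.** The derivative in $u$ is $1$ for $u<L$ and $1/u$ for $u>L$. So $\phi$ is increasing and concave in $u$, and it vanishes at zero. The derivative in $L$ is $1-1/L$ for $L<u$ and zero for $L>u$. This proves the first statement and shows that $\phi(u,L)\le\phi(u,\Lambda)+(L-\Lambda)_+$. The second statement follows from $\log L\le L/2$. The third follows because both $\min\{u,\Lambda\}$ and $\log_+(u/\Lambda)$ are at most $\sqrt{u\Lambda}$. ∎

**Lemma EC.2.** *Under the hypotheses of Proposition 1(b),*
$$\mathbb E\sum_{i=1}^d(|\xi|_{(i)}-\lambda_i)_+^2\le C\sigma^2/n.$$

**Proof.** By scaling, assume that $\sigma=1$. Let $N_i$ be the Euclidean norm of the $i$ entries of $\xi$ that are largest in magnitude. Then $|\xi|_{(i)}\le N_i/\sqrt i$.

By Hoeffding's lemma, each $\xi_j$ is sub-Gaussian with variance proxy $1/n$. Hence $\mathbb Ee^{n\xi_j^2/4}\le\sqrt2$. Two applications of Jensen's inequality give
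$$\exp\Big(\frac{n\,\mathbb EN_i^2}{4i}\Big)\le\frac1i\sum_{j=1}^d\mathbb Ee^{n\xi_j^2/4}\le\frac{\sqrt2\,d}i .$$
Thus $\mathbb EN_i\le2\sqrt{iL_i/n}$.

We use the following inequality of Bousquet (2002). Let $S=\sup_\varphi\sum_{t\le n}\varphi(Z_t)$, where $\varphi$ ranges over a countable class of centered functions with $|\varphi|\le b$ and $\mathbb E\varphi^2\le1$. For every $r\ge0$, with probability at least $1-e^{-r}$,
$$S\le\mathbb ES+\sqrt{2r(n+2b\,\mathbb ES)}+br/3\le2\,\mathbb ES+\sqrt{2rn}+\tfrac43br .$$

Apply it to the functions $\varphi(Z)=u\cdot Z$, where $u$ ranges over a countable dense set of $i$-sparse unit vectors. Then $S=nN_i$ and $b=\sqrt i$. Take $r=2\log(ei)+t$ with $t\ge0$. Since $\log(ei)\le\min\{i,L_1\}$, with probability at least $1-e^{-t}/(ei)^2$,
$$|\xi|_{(i)}\le6\sqrt{\frac{L_i}n}+\frac{3L_1}n+\frac{2(\sqrt t+t)}{\sqrt n}\le\lambda_i+\frac{2(\sqrt t+t)}{\sqrt n}.$$
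Integrating this tail bound gives $\mathbb E(|\xi|_{(i)}-\lambda_i)_+^2\le C/(ni^2)$. Summing over $i$ completes the proof. ∎
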